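# Graph size and complexity in weakly hard real-time control: a sharp exponent, and hardness of analysis and robust synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly hard real-time control system with constraint $(r,k)$ loses at most $r$ control inputs in any $k$ consecutive steps. Such systems are analyzed and designed on a graph which generates the loss sequences, and this graph grows exponentially with $k$. We determine how much of this cost can be avoided. For the constraint $(sr,sk)$, admitting $s-1$ additional losses per window reduces the graph to $O(s^2\binom kr)$ nodes. We prove that the exponent of this bound is optimal, even if the graph is tailored to a single loop which does not depend on $k$. We also construct one linear loop for which deciding stability, given $r$ and $k$ in binary, is EXPSPACE-complete. For one plant with a single time-varying uncertain parameter, robust state-feedback synthesis is 2-EXPTIME-hard, so no algorithm solves it in time polynomial in $k$. The lower bounds use specially constructed systems, actuators which apply zero after a loss, and constraints $r=\alpha k+1$ for any rational $\alpha\in(0,1)$ and suitable $k$. They rest on the fact that the constraint alone acts as an error-free delay line of almost maximal capacity.

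## 1 INTRODUCTION

Control inputs are lost when a network drops packets or a processor misses deadlines. Weakly hard real-time (WHRT) constraints [2] describe such losses deterministically. The most common one allows at most $r$ losses in every window of length $k$. Its loss sequences are generated by a labeled graph, which turns the control loop into a constrained switched linear system [3]. Lang, Seidel, and Allgöwer [1] use this representation to obtain linear matrix inequalities (LMIs) for robust quadratic performance and state-feedback design. Graphs also underlie the stability theory in [6] and the controllability tests in [7].

The obstacle is the size of the graph. The exact automaton has $\binom kr$ nodes, which exceeds $10^{20}$ for 20 losses in 100 steps. Software for building such automata is described in [4], and scalar abstractions which avoid them give sufficient conditions for stability [5]. The size of the automaton does not show that the control problem is hard, however. A certificate may use any graph which generates *at least* the admissible sequences, and that graph may be adapted to the loop. One might therefore hope that a fixed loop always has certificates of size polynomial in $k$, or that some other method avoids the graph altogether.

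The known hardness of the joint spectral radius [8] does not decide this question, since it concerns matrices which are part of the input. Moreover, the property which we use, convergence in finite time, has a simple subspace test under arbitrary switching, even for synthesis [9]. Hardness results for related window objectives on weighted graphs appear in [12, 13], where the graph is part of the input. To our knowledge, no lower bound was known for the cost which the window causes for a fixed linear control system.

**Contribution.** Let $H$ be the binary entropy function and let $\alpha\in(0,1)$ be rational.

- We determine the optimal exponent of graph-based certificates. For the constraint $(sr,sk)$ and a margin of $s-1$ losses, $O(s^2\binom kr)$ nodes suffice for every system (Theorem 1). For $r=\alpha k+1$ and infinitely many $k$, one loop of dimension $O(s)$ needs $2^{(H(\alpha)-\varepsilon)k}$ nodes, whatever class of Lyapunov functions is used (Theorem 2). Thus a single spare loss halves the exponent, and no better reduction holds in general.
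- We show that analysis is hard for all methods (Theorem 3). It is EXPSPACE-complete for one fixed loop and binary windows. It is PSPACE-hard if the loop is part of the input and windows are unary. Under the strong exponential time hypothesis, no algorithm improves the exponent $H(\alpha)$.
- We show that robust synthesis with one time-varying parameter is 2-EXPTIME-hard for a fixed plant and binary windows (Theorem 4). This rules out running times polynomial in $k$ without any unproved hypothesis.

All lower bounds concern the zero strategy, in which the actuator applies zero after a loss.

Several ingredients have precedents. The quantizer in Theorem 1 is the block-and-remainder counter for data streams of [10], and its error estimate is the corridor argument for Lipschitz functions in [11]. Encoding automata by zero-one matrices is standard [8, 14]. Hardness for a fixed system whose only input is its size is known for tilings [15, 16], and Lemma 4 adapts techniques from that setting. The new mechanism is Lemma 2, which obtains a delay line from a single one-sided counting constraint.

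**Outline.** Section 2 introduces the systems and certificates. Section 3 contains the compressed graph, the delay line, and the lower bounds for analysis. Section 4 treats robust synthesis, and Section 5 gives a numerical example.

**Notation.** Logarithms have base two, and $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For a binary word $W$, the prefix count $\#_tW$ is the number of ones among its first $t$ letters. The $s$-stretch $W^{(s)}$ repeats each letter $s$ times. The unit vector with index $v$ is $\mathbf e_v$. Hardness refers to polynomial-time many-one reductions. Standard facts from complexity theory can be found in [17].

## 2 SYSTEM FORMULATION

In this section, we define the systems and the certificates under consideration. We write $\delta(t)=1$ if the control input at time $t$ is lost and $\delta(t)=0$ otherwise.

**Definition 1 (WHRT constraint).** For $0\le r<k$, the set $\mathcal L(r,k)$ consists of all sequences $\delta:\mathbb N\to\{0,1\}$ with at most $r$ ones in any $k$ consecutive positions.

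This set is closed under shifts, under pointwise limits, and under replacing ones by zeros.

**Definition 2 (Loop).** A loop is a linear plant with static state feedback and the zero strategy,
$$x(t+1)=Ax(t)+B\bar u(t)+w(t),\qquad \bar u(t)=(1-\delta(t))Kx(t),\qquad z(t)=x(t).$$

With $A_0=A+BK$ and $A_1=A$, the dynamics read $x(t+1)=A_{\delta(t)}x(t)+w(t)$. Every pair $(A_0,A_1)$ arises in this way, with $B=I$.

A loop is *deadbeat* under a shift-invariant set $\mathcal L$ if there is a $T$ such that $A_{\delta(T-1)}\cdots A_{\delta(0)}=0$ for all $\delta\in\mathcal L$. It is then asymptotically stable and has finite $\ell^2$-gain. We call it *unstable* if, for $w=0$ and some $\delta\in\mathcal L$, a trajectory grows exponentially. Its $\ell^2$-gain is then infinite. Our hardness results separate these two extremes, so they also apply to approximating the gain or the decay rate.

A *graph* is a finite directed graph with edge labels in $\{0,1\}$ in which every node has an incoming and an outgoing edge. Its language $\mathcal L(\mathcal G)$ consists of the label sequences of its infinite paths.

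**Definition 3 (Certifying graph).** A graph $\mathcal G$ certifies a loop for $(r,k)$ if $\mathcal L(r,k)\subseteq\mathcal L(\mathcal G)$ and the loop is asymptotically stable under $\mathcal L(\mathcal G)$.

Every proof of stability by node-dependent Lyapunov functions provides a certifying graph. This includes the LMIs
$$X_i\succ0,\qquad A_l^{\mathrm T}X_jA_l-X_i\prec0\quad\text{for all edges }(i,j,l)$$
used in [1, 3]. Conversely, these LMIs are feasible if the loop is deadbeat under $\mathcal L(\mathcal G)$. It suffices to let $X_i$ be the sum of $\Phi^{\mathrm T}\Phi$ over the matrix products $\Phi$ along all finite paths from $i$, including the empty path.

In [1], the graphs are *lifted*: an edge with label $l$ stands for the word $01^{l-1}$. Grouping edges turns any graph into a lifted graph with no more nodes. Our lower bound will hold for both kinds.

## 3 ANALYSIS

We first construct a compressed graph (Theorem 1). We then show that a WHRT constraint implements a delay line (Lemma 2), with which a loop can simulate a feedback shift register (Lemma 3). Different registers yield the lower bounds on graph size (Theorem 2) and on complexity (Theorem 3).

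### 3.1 Compressed graphs

Let $\beta$ be a binary sequence, and let $n_j$ be the number of ones in its window of length $k$ starting at $j$. For $0\le i\le s$, the window of length $sk$ of $\beta^{(s)}$ starting at $sj+i$ contains $(s-i)n_j+in_{j+1}$ ones. Hence
$$\beta\in\mathcal L(r,k)\iff\beta^{(s)}\in\mathcal L(sr,sk)\iff\beta^{(s)}\in\mathcal L(sr+s-1,sk).\tag{1}$$

**Theorem 1.** *For $0\le r<k$ and $s\ge1$, there is a graph $\mathcal G_s$ with at most $\frac12s(3s-1)\binom kr$ nodes such that*
$$\mathcal L(sr,sk)\subseteq\mathcal L(\mathcal G_s)\subseteq\mathcal L(sr+s-1,sk).$$
*The graph is deterministic, and all of $\mathcal L(sr,sk)$ is generated from one initial node.*

*Proof.* For $s=1$ we use the usual automaton. Its nodes are the sets $S\subseteq\{1,\dots,k\}$ with $k-r$ elements, which record the ages of the latest $k-r$ zeros. Label 1 leads to $S+1$ and is allowed if $k\notin S$. Label 0 leads to $\{1\}\cup((S\setminus\{\max S\})+1)$. After any $k$ steps, every element of $S$ stems from a zero read during these steps. Thus $\mathcal L(\mathcal G_1)\subseteq\mathcal L(r,k)$. Starting from $S_0=\{1,\dots,k-r\}$, a one is refused only if it would be the $(r+1)$-th in a window. This gives the reverse inclusion.

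For general $s$, the nodes are the triples $(j,e,S)$ with $0\le j<s$ and $0\le e<s+j$. If $j<s-1$, label $l$ leads to $(j+1,e+l,S)$. If $j=s-1$, put $\beta=\lfloor(e+l)/s\rfloor\in\{0,1\}$. Label $l$ then leads to $(0,e+l-s\beta,S')$, provided that $\mathcal G_1$ has an edge from $S$ to $S'$ with label $\beta$. We delete all nodes which lie on no two-sided infinite path. The initial node $(0,0,S_0)$ lies on a cycle of zeros, so no infinite path from it is affected.

Let $\delta\in\mathcal L(sr,sk)$. Over $k$ consecutive groups of $s$ letters, $s\sum\beta$ is at most the initial remainder plus the number of losses. Hence $s\sum\beta\le s-1+sr$ and $\sum\beta\le r$. All required edges therefore exist, which proves the first inclusion.

Now consider any infinite path, with labels $\delta$. By extending it backwards, we may assume that it starts with $j=0$. It produces a sequence $\beta\in\mathcal L(r,k)$. With $e_0$ denoting the initial remainder, put
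$$E(t)=e_0+\sum_{\tau<t}\big(\delta(\tau)-\beta^{(s)}(\tau)\big).$$
At multiples of $s$, this is the stored remainder and lies in $[0,s-1]$. Within a group, $E$ is monotone, because $\beta^{(s)}$ is constantly 0 or constantly 1 there. Thus $0\le E(t)\le s-1$ for all $t$. Every window of $\delta$ consequently has at most $s-1$ more ones than the same window of $\beta^{(s)}$, and (1) completes the proof. ∎

Theorem 1 concerns only the loss sequences. It therefore applies to uncertain systems, to every actuator strategy, and to every performance criterion in [1]. A guarantee obtained on $\mathcal G_s$ holds for $(sr,sk)$, and the current node can be computed online. Conversely, every performance level achieved under $(sr+s-1,sk)$ is achieved on $\mathcal G_s$. As on any graph, restricting the storage functions to quadratic ones can add conservatism.

**Corollary 1.** *For $1\le r<k$ and $0<\varepsilon\le1$, some graph with at most $2k^{\lceil3/\varepsilon\rceil}$ nodes generates all of $\mathcal L(r,k)$ and allows at most $(1+\varepsilon)r$ losses per window of length $k$.*

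*Proof.* Put $s=\lfloor\varepsilon r/3\rfloor+1$, $r'=\lceil r/s\rceil\le\lceil3/\varepsilon\rceil$, and $k'=\lfloor k/s\rfloor$. If $r'\ge k'$, then $k\le r+2(s-1)$ and one node suffices. Otherwise apply Theorem 1 to $(r',k')$ and note that $\mathcal L(r,k)\subseteq\mathcal L(sr',sk')$. A window of length $k$ contains at most $sr'+2(s-1)\le r+3(s-1)\le(1+\varepsilon)r$ losses. The number of nodes is at most $2s^2(k/s)^{\lceil3/\varepsilon\rceil}$. ∎

### 3.2 The window as a delay line

From now on, fix a rational $\alpha=a/q\in(0,1)$ and abbreviate $H=H(\alpha)$. Let $\Gamma$ be an alphabet with at least two symbols and let $M\ge2$. We encode $\gamma\in\Gamma$ by a binary word $\kappa(\gamma)$. The *block* of $\gamma$ with *phase* $\varphi\in\{0,\dots,M-1\}$ is
$$W_\varphi(\gamma)=\underbrace{1^{\varphi}0^{M-1-\varphi}}_{\text{head}}\ \kappa(\gamma)\ \underbrace{1^{M-1-\varphi}0^{\varphi}}_{\text{tail}}.$$

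**Definition 4 ($M$-code).** An injective map $\kappa$ is an $M$-code if

1. all blocks have the same length $\ell$ and contain $\alpha\ell$ ones,
2. $\sum_t\#_t\kappa(\gamma)$ does not depend on $\gamma$,
3. $|\#_t\kappa(\gamma)-\#_t\kappa(\gamma')|\le M$ for all $t,\gamma,\gamma'$.

**Lemma 1.** *(i) Every $\Gamma$ has a 2-code. (ii) For every $\varepsilon\in(0,H)$ there is an $M$ such that every sufficiently large $\Gamma$ has an $M$-code with*
$$(H-\varepsilon)M\ell\le(M-1)\log|\Gamma|.\tag{2}$$
*In both cases $\ell=O(\log|\Gamma|)$, and the code is computable in time polynomial in $|\Gamma|$.*

*Proof.* Let $\mathcal U$ be a set of at least two words of length $J$ with $\alpha J$ ones each, whose prefix counts differ by at most $M$. Let $b$ be the least integer with $|\mathcal U|^b\ge|\Gamma|((bJ)^2+1)$. For a concatenation of $b$ words from $\mathcal U$, the sum of the prefix counts lies between $0$ and $(bJ)^2$. Hence $|\Gamma|$ of these concatenations have the same sum, and enumeration finds them in polynomial time.

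Prepend to each a common word with $(a-1)(M-1)$ ones and $(q-a-1)(M-1)$ zeros. The result is an $M$-code with
$$\ell=bJ+q(M-1)=(1+o(1))\frac{J\log|\Gamma|}{\log|\mathcal U|}\qquad\text{as }|\Gamma|\to\infty.$$
For (i), take $\mathcal U=\{01v,10v\}$, where $v$ has $a-1$ ones and $q-a-1$ zeros. For (ii), let $J=M$ be a multiple of $q$ and take all words with $\alpha M$ ones. Then (2) follows for large $M$, since $M^{-1}\log\binom M{\alpha M}\to H$. ∎

A *frame* consists of $M$ blocks with phases $0,\dots,M-1$ in this order. Every frame begins and ends with a zero. For an integer $d\ge1$, define
$$k=(Md+1)\ell,\qquad r=\alpha k+1,\qquad D=(M-1)d.\tag{3}$$

**Lemma 2.** *Let $\delta$ be the concatenation of the frames $W_0(\gamma_i^0)\cdots W_{M-1}(\gamma_i^{M-1})$, $i\ge0$. Then $\delta\in\mathcal L(r,k)$ if and only if*
$$\gamma_{i+d}^{\varphi+1}=\gamma_i^{\varphi}\qquad\text{for all }i\ge0\text{ and }0\le\varphi<M-1.$$
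*In that case $\gamma_i^{M-1}=\gamma_{i-D}^0$ for $i\ge D$.*

*Proof.* Number the blocks $V_0,V_1,\dots$ and put $N=Md+1$. The window which starts after the first $t$ letters of $V_j$ contains
$$\alpha k+\#_tV_{j+N}-\#_tV_j\tag{4}$$
ones. The constraint is therefore equivalent to $\#_tV_{j+N}\le\#_tV_j+1$ for all $j$ and $t$.

Let $m$ be the number of ones in a codeword. After $t$ letters of the head, the codeword, and the tail, respectively, the prefix count of $W_\varphi(\gamma)$ is
$$\min(t,\varphi),\qquad\varphi+\#_t\kappa(\gamma),\qquad m+\min(\varphi+t,M-1).$$

Suppose that $V_j=W_\varphi(\gamma)$ belongs to frame $i$ and $\varphi<M-1$. Then $V_{j+N}=W_{\varphi+1}(\gamma')$ belongs to frame $i+d$. The inequality always holds in the head and the tail. In the codeword it reads $\#_t\kappa(\gamma')\le\#_t\kappa(\gamma)$ for all $t$. Both sides have the same sum over $t$, so this holds exactly if $\gamma'=\gamma$.

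If $V_j=W_{M-1}(\gamma)$, then $V_{j+N}=W_0(\gamma')$. Again the inequality holds in the head and the tail. In the codeword it reads $\#_t\kappa(\gamma')\le\#_t\kappa(\gamma)+M$, which is always true. ∎

Thus a symbol is chosen freely in phase 0, and the constraint forces it to reappear $D$ frames later. The loop does not have to store it. If (2) holds, then
$$D\log|\Gamma|\ge(H-\varepsilon)(k-\ell),\tag{5}$$
so the delay line holds almost as many bits as a node of the exact automaton. We now close a feedback around it.

**Definition 5 (Register).** A register is a partial map $f$ from $\Gamma\times\Gamma$ to $\Gamma$. A $D$-run starts from arbitrary symbols $\gamma_{-D},\dots,\gamma_0$ and continues by
$$\gamma_{i+1}=f(\gamma_i,\gamma_{i-D})$$
as long as this is defined. The register is *$D$-mortal* if every $D$-run ends.

**Lemma 3.** *From a register, an $M$-code, and $s\ge1$, one can construct a loop of dimension at most $sM\ell|\Gamma|^2$, in time polynomial in this bound, with the following property. For every $d\ge1$ and the parameters (3), the loop is deadbeat under $\mathcal L(sr+s-1,sk)$ if the register is $D$-mortal. Otherwise it is unstable under $\mathcal L(sr,sk)$.*

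*Proof.* We define a deterministic automaton which reads stretched frames. Its states are the triples $(\gamma,\varphi,v)$, where $\gamma\in\Gamma$ and $v$ is a proper prefix of a stretched block of phase $\varphi$. For $\varphi=0$, only the block $W_0(\gamma)$ is permitted.

Each letter read is appended to $v$. Completing a block of phase $\varphi<M-1$ leads to $(\gamma,\varphi+1,\emptyset)$. Completing the block $W_{M-1}(\gamma')$ leads to $(f(\gamma,\gamma'),0,\emptyset)$. There is no transition if the letter continues no permitted block or if $f(\gamma,\gamma')$ is undefined.

For $l\in\{0,1\}$, let $F_l$ map the unit vector of each state to that of its successor under $l$, and to zero if there is no successor. The loop is given by
$$A_0=2F_0,\qquad A_1=2F_1.$$
A product of these matrices is nonzero exactly if its word can be read from some state.

Given an infinite $D$-run, form frames with $\gamma_i^\varphi=\gamma_{i-\varphi d}$. By Lemma 2 and (1), the stretched sequence lies in $\mathcal L(sr,sk)$. It can be read from $(\gamma_0,0,\emptyset)$, which gives a trajectory with $\|x(t)\|=2^t$.

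Conversely, suppose that the loop is not deadbeat under $\mathcal L(sr+s-1,sk)$. By König's lemma, some infinite sequence in this set can be read. After dropping a prefix, it is a stretched concatenation of frames with $\gamma_{i+1}^0=f(\gamma_i^0,\gamma_i^{M-1})$. By (1) and Lemma 2, $\gamma_i^{M-1}=\gamma_{i-D}^0$ for $i\ge D$. After an index shift, the symbols $\gamma_i^0$ form an infinite $D$-run. ∎

The loop does not depend on $d$. The length of the register is set by the window alone.

### 3.3 The size of certifying graphs

A register which counts shows that the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *For every rational $\alpha\in(0,1)$ and $\varepsilon>0$, there are an integer $n_0$ and an infinite arithmetic progression $\mathcal K$ with the following property. For every $s\ge1$, there is a loop of dimension at most $sn_0$ such that, for all $k\in\mathcal K$ and $r=\alpha k+1$,*

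1. *the loop is deadbeat under $\mathcal L(sr+s-1,sk)$,*
2. *every graph, lifted or not, which certifies it for $(sr,sk)$ has at least $2^{(H(\alpha)-\varepsilon)k}$ nodes.*

*Proof.* We may assume $\varepsilon<H$. Let $\Gamma=\{0,1\}\times\{0,\dots,g-1\}\times\{0,1\}$, whose components are a parity bit, a digit, and a carry. For arguments $(\pi,y,c)$ and $(\pi',y',c')$, let $f$ be undefined if $\pi=\pi'$ and $c=1$. Otherwise let its value be
$$\Big(\pi',\ (y'+\iota)\bmod g,\ \Big\lfloor\frac{y'+\iota}g\Big\rfloor\Big),\qquad\iota=\begin{cases}1,&\pi=\pi',\\c,&\pi\ne\pi'.\end{cases}$$

Let $D$ be even. The parity bits of a run have the odd period $D+1$, so every period contains two equal neighbors. Call such a place a boundary. The digits between two consecutive boundaries form a number in base $g$, which increases by one in every period. Eventually it overflows, and the run ends at the next boundary. Hence the register is $D$-mortal.

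On the other hand, start with parity bits $0,1,0,\dots,0$ and all digits and carries equal to zero. There is then a single counter with $D+1$ digits, and the run lasts at least $T=g^{D+1}$ steps.

Choose $M$ by Lemma 1(ii) with $\varepsilon/3$ in place of $\varepsilon$, let $g$ be large, and take the loop of Lemma 3. The first claim holds for all even $d$.

Extend the long run arbitrarily to an infinite sequence of symbols, and form frames with $\gamma_i^\varphi=\gamma_{i-\varphi d}$. The stretched sequence lies in $\mathcal L(sr,sk)$, so it labels a path in any certifying graph. Let $\nu_i$ be the node at the start of frame $i$. This node also exists in a lifted graph, because frames begin with a zero. The automaton of Lemma 3 reads the first $T$ frames, and for $i\le T$ it starts frame $i$ in the state $(\gamma_i,0,\emptyset)$.

Suppose that two of the pairs $(\nu_i,\gamma_i)$, $0\le i\le T$, coincide. Then the graph has a closed walk whose matrix product multiplies a unit vector by a factor greater than one. Repeating this walk contradicts stability. The pairs are therefore distinct, and the graph has more than $T/|\Gamma|=g^D/4$ nodes.

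Since $\log g=\log|\Gamma|-2$, inequality (5) gives $D\log g\ge(H-2\varepsilon/3)(k-\ell)$ if $g$ is large enough. The second claim follows for all sufficiently large even $d$. ∎

Theorem 1 certifies the same loop with at most $2s^2k\,2^{Hk}$ nodes, and on that graph even the quadratic LMIs are feasible. The exponents thus agree up to the arbitrary $\varepsilon$. For $s=1$, no adaptation to the loop improves the exponent of the exact automaton by more than $\varepsilon$.

### 3.4 Computational complexity

We now turn to methods which need not use a graph. A *bounded machine* is a deterministic one-tape Turing machine which starts on $L$ blank cells with marked ends, never leaves them, and always halts. It accepts or rejects the number $L$. In simulating it, we have to take into account that a register can start from arbitrary contents.

**Lemma 4.** *From a bounded machine one can construct, in polynomial time, a register with the following property for every odd $L\ge3$. If the machine accepts $L$, the register is not $(L-2)$-mortal. If the machine rejects every divisor of $L$, the register is $(L-2)$-mortal.*

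*Proof.* Consider a finite-state head which moves in one direction around a ring of $L$ cells. In each step it sees the current cell and the next one, and it either stops or rewrites the current cell. This is a register with $D=L-2$. Indeed, let $\gamma_i$ record the state after step $i$, the value written, and the contents of the next cell. The only further information needed in step $i+1$ is the value written in step $i+2-L$. Every choice of initial symbols describes a configuration of the ring, and every configuration arises in this way.

Let $g\ge2$ be the number of possible contents of a tape cell of the machine, including its state if the cell is scanned. Each ring cell holds a constant parity bit, a digit in base $g$, and one such content. Boundaries between neighbors of equal parity cut the ring into segments. There is at least one boundary, since $L$ is odd. While passing over a segment, the head does the following.

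- It increments the counter formed by the digits, wrapping around to zero, and remembers whether this overflows.
- If the immediately preceding pass over a segment overflowed, it stops unless the present counter was zero before the increment. It also writes the initial configuration of the machine onto the segment. We call this a reset.
- Otherwise it advances the machine on the segment by one step, leaving accepting configurations unchanged. Each new cell content depends only on three adjacent old contents, which the head knows. On invalid configurations any fixed local rule is used.
- It stops when it writes the rejecting state.

Suppose that the machine accepts $L$. Start with a single segment, counter zero, and a pending reset. The machine then accepts again and again, and every counter check succeeds. The run is infinite.

Conversely, consider an infinite run, and disregard its first two rounds. Let the segments have lengths $L_1,\dots,L_m$ in cyclic order. Segment $j$ overflows once every $g^{L_j}$ rounds, and each time the counter of segment $j+1$ is zero. Hence $g^{L_{j+1}}$ divides $g^{L_j}$. Going around the ring shows that all segments have the same length $L'$, which divides $L$.

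Between two resets, each segment therefore simulates $g^{L'}-1$ steps. This completes the computation, since a halting machine repeats no configuration. As the head never stops, the machine accepts $L'$. ∎

The strong exponential time hypothesis (SETH) [18] implies that there is no $\eta>0$ for which satisfiability of CNF formulas with $v$ variables and size $m$ can be decided in time $2^{(1-\eta)v}m^{O(1)}$.

**Theorem 3.** *Let $\alpha\in(0,1)$ be rational. The following statements hold for loops with integer matrices.*

1. *There is one loop which is either deadbeat or unstable under each constraint, and for which deciding between the two, given $r$ and $k$ in binary, is EXPSPACE-complete. Hardness holds for $r=\alpha k+1$.*
2. *Let $\eta\in(0,1)$. Given a loop and unary $r,k$, it is PSPACE-hard to distinguish loops which are unstable under $\mathcal L(r,k)$ from loops which are deadbeat under $\mathcal L(r+\lceil k^{1-\eta}\rceil,k)$.*
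3. *Assume SETH, and let $s\ge1$ and $0<\varepsilon<H(\alpha)$. For $r=\alpha k+1$, no algorithm distinguishes loops which are unstable under $\mathcal L(sr,sk)$ from loops which are deadbeat under $\mathcal L(sr+s-1,sk)$ in time $2^{(H(\alpha)-\varepsilon)k}$ times a polynomial in the input size.*

*Proof.* (1) By padding, there is an EXPSPACE-complete language whose words $\xi$ have lengths $n$ which are powers of two, and which is decidable in space $O(2^n)$. Let $y\in[2^n,2^{n+1})$ have the binary expansion $1\xi$, and define the odd number
$$L(\xi)=(2^n+1)\big(1+2(2^n-1)y\big).\tag{6}$$
It lies between $2^{3n}$ and $2^{3n+2}$, and none of these numbers divides another. For distinct words of equal length, the numbers are distinct and their ratio is less than two. For lengths $n<n'$, we have $L(\xi)<L(\xi')$. Moreover, $2^n+1$ divides both $L(\xi)$ and $2^{n'}-1$, whereas $L(\xi')\equiv2\pmod{2^n+1}$.

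Take a bounded machine which accepts exactly the numbers $L(\xi)$ with $\xi$ in the language. Apply Lemma 4, and then Lemma 3 with $M=2$ and $s=1$. This gives one loop. For $d=L(\xi)-2$ in (3), it is unstable if $\xi$ is in the language and deadbeat otherwise. The numbers $r$ and $k$ have $O(n)$ bits, which proves hardness.

For arbitrary $(r,k)$, this loop is unstable if the product of its automaton with $\mathcal G_1$ has a cycle, and it is deadbeat otherwise. A cycle can be guessed in space $O(k)$. Savitch's theorem gives membership in EXPSPACE.

(2) Let $\xi$ be an instance of a PSPACE-complete problem, and let $L$ be an odd polynomial bound on the required space. A bounded machine of polynomial size rejects all tape lengths other than $L$, and on length $L$ it writes and decides $\xi$. Apply Lemmas 4 and 3 with $M=2$ and $d=L-2$, and denote the parameters (3) by $r_0,k_0$. Choose $s=k_0^c$ with a fixed integer $c\ge2/\eta$. The construction remains polynomial, and $s-1\ge\lceil(sk_0)^{1-\eta}\rceil$. The claim follows with $(r,k)=(sr_0,sk_0)$.

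(3) Choose $M$ by Lemma 1(ii) with $\varepsilon/2$. Given a formula of size $m$ with $v\le m$ variables, put $b=\lceil C\log m\rceil$ for a large constant $C$. Let $D$ be the least positive multiple of $M-1$ with $(D+1)b\ge v$. Split the variables into $D+1$ groups of at most $b$ variables.

A symbol consists of $b$ data bits, a group index, a clause index, and a flag. The map $f$ copies the data bits from its second argument and takes the other components from its first. It advances the group index cyclically. When this index wraps around, $f$ is undefined unless the flag is set; if it is set, $f$ clears it and advances the clause index cyclically. Finally, $f$ sets the flag if the data bits, read as values of the current group, satisfy the current clause.

The data bits and the group index both have period $D+1$. A run therefore tests one assignment against all clauses in turn, and an infinite $D$-run exists exactly if the formula is satisfiable.

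We have $|\Gamma|=O(2^bm^2)$, so the loop of Lemma 3 has size $m^{O(1)}$. Since $Db\le v+Mb$, inequality (5) yields
$$k\le\frac{1+2/C+o(1)}{H-\varepsilon/2}\,v+O(\log m).$$
For large $C$, an algorithm with the stated running time would contradict SETH. ∎

The second statement shows that the difficulty persists with a margin of $k^{1-\eta}$ losses. By Corollary 1, a margin proportional to $r$ already permits graphs of polynomial size.

## 4 SYNTHESIS

So far the controller was given. In this section we show that choosing it freely does not remove the difficulty if the plant is uncertain. We consider
$$x(t+1)=A(\Delta(t))x(t)+B(\Delta(t))\bar u(t)+w(t),\qquad\bar u(t)=(1-\delta(t))u(t),\tag{7}$$
where $A$ and $B$ are affine in one time-varying parameter $\Delta(t)\in[0,1]$. This is a special case of the uncertain systems in [1].

A *causal controller* determines $u(t)$ from the states up to time $t$ and the values of $\delta$ and $\Delta$ before time $t$. It may be nonlinear and time-varying. We call the plant *unstabilizable* under a set of loss sequences if every causal controller admits an exponentially growing trajectory with $w=0$. A closed loop is *robustly deadbeat* if it is deadbeat uniformly in $\Delta$.

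We first transfer the bound on graph size.

**Corollary 2.** *For each loop in Theorem 2, there is a plant (7) of the same dimension with the following properties for all $k\in\mathcal K$. A constant state-feedback gain makes it robustly deadbeat under $\mathcal L(sr+s-1,sk)$. It is unstabilizable on every graph which generates all of $\mathcal L(sr,sk)$ and has fewer than $2^{(H(\alpha)-\varepsilon)k}$ nodes.*

*Proof.* Take $A(\Delta)=2(1-\Delta)F_0+2\Delta F_1$ and $B(\Delta)=\Delta I$. If $\Delta=\delta$, the input has no effect and the original loop is recovered. The closed walk in the proof of Theorem 2 thus defeats every controller.

With $u=-2F_1x$, the closed-loop matrix is $2(1-\Delta)F_0+2\Delta\delta F_1$. Products of these matrices are linear combinations of products of $F_0$ and $F_1$ along binary sequences $\delta'\le\delta$. Each such $\delta'$ is admissible, so all sufficiently long products vanish. ∎

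For the complexity of synthesis, we let the controller take part in the computation.

**Definition 6 (Register game).** Let $\Gamma=P\times\{0,1\}^2$ for a finite set $P$, and let $f$ be a partial map from $\Gamma\times\Gamma$ to $P$. At the position $(\gamma_{i-D},\dots,\gamma_i)$, the play ends if $p=f(\gamma_i,\gamma_{i-D})$ is undefined. Otherwise the player chooses a bit $c$, the opponent then chooses a bit $e$, and $\gamma_{i+1}=(p,c,e)$. The game is *$D$-mortal* if the player can force the end from every position.

This is a finite reachability game, so backward induction gives two alternatives. Either some strategy $c=\chi(\text{position})$ ends every play, or the opponent can keep the play going forever from some position.

**Lemma 5.** *From a register game one can construct, in polynomial time, a plant (7) with the following property for $M=2$, every $d\ge1$, and the parameters (3). If the game is $D$-mortal, a feedback $u(t)=K(t)x(t)$, with $K(t)$ determined by the preceding $k$ values of $\delta$, is robustly deadbeat under $\mathcal L(r,k)$. Otherwise the plant is unstabilizable under $\mathcal L(r,k)$.*

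*Proof.* We modify the automaton of Lemma 3, with $s=1$. It now has a start state $\sigma_{p,c}$ for each $(p,c)$. From there it reads one of the two blocks $W_0(\gamma)$ with $\gamma=(p,c,e)$, storing $(p,c)$ and the prefix read so far. Remembering $\gamma$, it then reads a block $W_1(\gamma')$ and moves to $\sigma_{f(\gamma,\gamma'),0}$, if this is defined.

Let $F_0,F_1$ be its transition matrices, and let $R$ have the columns $\mathbf e_{\sigma_{p,1}}-\mathbf e_{\sigma_{p,0}}$, $p\in P$. The plant has the input $u=(u^1,u^2)$ and is given by
$$x(t+1)=(1-\Delta)\big(2F_0x+R\bar u^2\big)+\Delta\big(2F_1x+\bar u^1\big)+w.$$

*Suppose that the game is not $D$-mortal.* Fix a causal controller and a position $(\gamma_{-D},\dots,\gamma_0)$ from which the opponent wins. We construct a play $\gamma_i=(p_i,c_i,e_i)$ inductively. Let $\Delta=\delta$ consist of the frames $W_0(\gamma_i)W_1(\gamma_{i-D})$, which is admissible by Lemma 2. Then $u^1$ never acts. Start from $x(0)=\mathbf e_{\sigma_{p_0,c_0}}$.

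Every state of the automaton has a position in the frame. Transitions advance it by one modulo $2\ell$, and $R$ acts only on position zero. Let $y(t)$ be the part of $x(t)$ on the states with position $t\bmod2\ell$. Then $y(t+1)=2F_{\delta(t)}y(t)$, except that $Ru^2$ is added in the last step of each frame.

Let $\lambda_i$ be the coordinate of $y$ at $\sigma_{p_i,c_i}$ when frame $i$ starts. The block $W_0(\gamma_i)$ cannot be read from any other start state. Hence, after the frame, the coordinates at $\sigma_{p_{i+1},0}$ and $\sigma_{p_{i+1},1}$ sum to $2^{2\ell}\lambda_i$, whatever $u^2$ is. Let $c_{i+1}$ select the one of larger modulus, and let $e_{i+1}$ be the winning reply of the opponent. The play never ends, and $|\lambda_{i+1}|\ge2^{2\ell-1}|\lambda_i|$. The state grows exponentially.

*Suppose that the game is $D$-mortal,* with winning strategy $\chi$. At time $t$, append a zero to the preceding $2D\ell-1<k$ values of $\delta$. If the result consists of $D$ frames, read $\gamma_{i-D+1},\dots,\gamma_i$ from their blocks of phase 0 and $\gamma_{i-D}$ from the last block. Let $c(t)$ be the value of $\chi$ at this position. In all other cases put $c(t)=0$. Apply the feedback
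$$u^1=-2F_1x,\qquad u^2_p=2c(t)\,(F_0x)_{\sigma_{p,0}}.$$
The closed-loop matrix is
$$2(1-\Delta(t))\tilde F_0(t)+2\Delta(t)\delta(t)F_1.$$
Here $\tilde F_0(t)=F_0$ if $\delta(t)=1$. If $\delta(t)=0$, it is $F_0$ with all transitions into $\sigma_{p,0}$ redirected to $\sigma_{p,c(t)}$.

Assume that arbitrarily long products of these matrices are nonzero. Expand the products and apply König's lemma, keeping the $k$ values of $\delta$ which precede each product. We obtain an admissible $\delta$ and a binary sequence $\delta'\le\delta$ which the redirected automaton reads forever. After dropping a prefix, $\delta'$ is an admissible concatenation of frames.

By (4), each window which starts after the first letter of a frame contains exactly $r$ ones of $\delta'$. These windows cover all later times. Since $\delta\ge\delta'$ is admissible, $\delta=\delta'$ from some time on. From then on the last step of every frame is a successful transmission, and by Lemma 2 the controller eventually decodes the true position. The frames therefore describe an infinite play which follows $\chi$, a contradiction. ∎

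**Theorem 4.** *Let $\alpha\in(0,1)$ be rational. For $r=\alpha k+1$, consider the problem of distinguishing the following cases for a plant (7) with integer coefficients:*

- *a linear state feedback, scheduled on the preceding $k$ values of $\delta$, is robustly deadbeat under $\mathcal L(r,k)$;*
- *the plant is unstabilizable under $\mathcal L(r,k)$.*

*For one fixed plant and binary $k$, this problem is 2-EXPTIME-hard. In particular, no algorithm solves it for that plant in time polynomial in $k$. If the plant is part of the input and $k$ is unary, the problem is EXPTIME-hard.*

*Proof.* Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2-EXPTIME [19]. We may assume that each step of an alternating machine is selected by a universal bit followed by an existential bit. A clock ensures that all branches halt.

Lemma 4 extends to alternating bounded machines and register games as follows. The head records the bits $(c,e)$ offered at the first cell of a segment. It uses them as the universal and the existential bit for that pass, and it ignores all other bits.

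If the machine accepts $L$, the opponent follows an accepting strategy after every reset on a single segment, and the play is infinite. If the machine rejects every divisor of $L$, the player follows a rejecting strategy in every segment whose configuration admits one. The counters do not depend on the bits. An infinite play would therefore again have segments of a common length dividing $L$, each of which completes a computation between two resets. That computation would reject and end the play. Hence the game is $(L-2)$-mortal.

We now use the alternating versions of the machines in the proofs of Theorem 3(1) and (2), including the encoding (6), and apply Lemma 5 with $d=L-2$. This proves both hardness claims. A running time polynomial in $k$ for the fixed plant would give 2-EXPTIME $=$ EXPTIME, contrary to the time hierarchy theorem. ∎

Theorem 4 applies to every controller class between loss-scheduled linear gains and arbitrary causal controllers.

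## 5 NUMERICAL EXAMPLE

Consider at most 20 losses in 100 steps. Table 1 lists the bounds of Theorem 1. Each graph generates all admissible sequences, so every guarantee computed on it holds for the original constraint.

**Table 1.** Compressed graphs for the constraint $(20,100)$.

| $s$ | losses per window, at most | nodes, at most |
|---|---|---|
| 1 | 20 | $5.4\cdot10^{20}$ |
| 2 | 21 | $5.2\cdot10^{10}$ |
| 4 | 23 | 1,168,860 |
| 5 | 24 | 169,575 |
| 10 | 29 | 6,525 |

The delay line is already visible for short windows. Take $\alpha=1/2$, $M=2$, $d=1$, and the codewords $0110$ and $1001$. The constraint is then 10 losses in 18 steps. The first symbol is written by the block $001101$, whose prefix counts are $(0,0,1,2,2,3)$. Three blocks later, the matching block $101100$ has the counts $(1,1,2,3,3,3)$ and is allowed. The other block, $110010$, has the counts $(1,2,2,2,3,3)$. Its second letter would be the eleventh loss in a window.

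## 6 CONCLUSION

A WHRT constraint can store almost $H(\alpha)$ bits per time step of its window, and a fixed linear loop can read and rewrite this memory. The exponential graph is therefore unavoidable in general. Analysis is EXPSPACE-complete for one loop, and robust synthesis is 2-EXPTIME-hard for one plant, when the window is given in binary. A margin of $s-1$ losses divides the exponent of the graph size by $s$, and this rate is optimal for loops of dimension proportional to $s$.

These are worst-case results. The constructed systems have many inputs, and those behind Theorem 2 have exponentially long transients. Our lower bounds do not cover the hold strategy, single-input loops, or synthesis for plants without uncertainty. It remains open whether these cases are easier.

## References

1. S. Lang, M. Seidel, F. Allgöwer. Robust performance for switched systems with constrained switching and its application to weakly hard real-time control systems. arXiv preprint, November 2024.
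2. G. Bernat, A. Burns, A. Llamosí. Weakly hard real-time systems. *IEEE Trans. Computers* 50, 2001.
3. S. Linsenmayer, F. Allgöwer. Stabilization of networked control systems with weakly hard real-time dropout description. *Proc. IEEE CDC*, 2017.
4. N. Vreman, R. Pates, M. Maggio. WeaklyHard.jl: Scalable analysis of weakly-hard constraints. *Proc. IEEE RTAS*, 2022.
5. M. Gaukler, T. Rheinfels, P. Ulbrich, G. Roppenecker. Convergence rate abstractions for weakly-hard real-time control. arXiv:1912.09871.
6. M. Philippe, R. Essick, G. E. Dullerud, R. M. Jungers. Stability of discrete-time switching systems with constrained switching sequences. *Automatica* 72, 2016.
7. R. M. Jungers, A. Kundu, W. P. M. H. Heemels. Observability and controllability analysis of linear systems subject to data losses. arXiv:1609.05840.
8. J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10, 1997.
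9. F. Picchiotti, T. Alves Lima, A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455.
10. R. Ben-Basat, G. Einziger, R. Friedman, Y. Kassner. Efficient summing over sliding windows. *Proc. SWAT*, 2016.
11. A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
12. K. Chatterjee, L. Doyen, M. Randour, J.-F. Raskin. Looking at mean-payoff and total-payoff through windows. *Information and Computation* 242, 2015.
13. T. Brázdil, V. Forejt, A. Kučera, P. Novotný. Stability in graphs and games. *Proc. CONCUR*, 2016.
14. R. M. Jungers, A. A. Ahmadi, P. A. Parrilo, M. Roozbehani. A characterization of Lyapunov inequalities for stability of switched systems. *IEEE Trans. Automatic Control* 62, 2017.
15. D. Gottesman, S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *Theory of Computing* 9, 2013.
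16. E. Jeandel, P. Vanier. Characterizations of periods of multi-dimensional shifts. *Ergodic Theory Dynam. Systems* 35, 2015.
17. S. Arora, B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.
18. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. System Sci.* 62, 2001.
19. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
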